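\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\floatstyle{ruled}
\newfloat{algo}{tbp}{lop}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\str}{stretch}

\begin{document}

\title{Solving SDD linear systems by unfolding a graph into a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Koutis, Miller and Peng on
symmetric diagonally dominant systems. Given such a matrix $A$, of order $n$ and with $m$
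non-zero entries, a vector $b$ and $0<\epsilon\le 1/2$, our algorithm finds $x$ with
$\norm{x-A^+b}_A\le\epsilon\norm{A^+b}_A$ in expected time
$$O(m\log^2 n\log(1/\epsilon))$$
in exact real arithmetic. The output always meets the error bound. The algorithm builds one
tree out of copies of shortest-path trees, uses it to change variables, and runs a
randomized iteration that reads one sparse row per step. The proof uses no theorem on
low-stretch spanning trees, no matrix concentration and no recursive preconditioning.
\end{abstract}

\section{Introduction}

A symmetric matrix $A$ is diagonally dominant (SDD) if $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for
every $i$. Systems in such matrices lie behind many fast algorithms for flows, cuts and
eigenvectors of graphs. After Spielman and Teng \cite{ST04} had solved them in
nearly-linear time, Koutis, Miller and Peng \cite{KMP10} lowered the expected time to
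$\tilde O(m\log^2 n\log(1/\epsilon))$.\footnote{Here $\tilde O$ suppresses powers of
$\log\log n$.}

The simplest proof of this bound that we know of is due to Kelner, Orecchia, Sidford and
Zhu \cite{KOSZ13}. Like the original, it starts from a spanning tree of average stretch
$\tilde O(\log n)$, whose construction is the subject of separate and intricate papers
\cite{ABN08,AN12}. The elimination algorithm of Kyng and Sachdeva \cite{KS16} needs no tree,
but it relies on matrix martingales and its bound has a third logarithm.

We prove the bound from first principles, and without the $\log\log n$ factors. The only
subroutines we take for granted are textbook ones, such as Dijkstra's algorithm and Gaussian
elimination on a tree. The only tail bound is Markov's inequality.

Section~\ref{sec:prelim} fixes notation and reduces the problem to Laplacians.
Section~\ref{sec:prior} reviews earlier solvers and the ideas we borrow, and
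Section~\ref{sec:contribution} states the theorem and explains the approach. The proof has
three parts: an iteration for general matrices (Section~\ref{sec:rows}), a tree
(Section~\ref{sec:unfold}), and a change of variables that joins them
(Section~\ref{sec:solver}). Section~\ref{sec:comments} contains remarks, and the Appendix
collects the steps of the solver.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{x}$ for the Euclidean norm, $\norm{x}_A=\sqrt{x^TAx}$, $A^+$ for the
pseudoinverse, and $\one_i$ for a coordinate vector. Arithmetic on reals, square roots, and
draws of uniform or exponential random variables have unit cost. Zero rows of $A$ can be
discarded, so we assume there are none. We also assume $n\ge 2$.

For a graph $G=(V,E,w)$ with positive weights, $n$ and $m$ count the vertices and edges. Let
$B$ be the $m\times n$ matrix whose row for $e=uv$ is $\sqrt{w_e}(\one_u-\one_v)^T$. The
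Laplacian of $G$ is $L_G=B^TB$, so
$$\norm{x}_{L_G}^2=\norm{Bx}^2=\sum_{uv\in E}w_{uv}(x_u-x_v)^2 .$$
The \emph{length} of an edge is $r_e=1/w_e$. All distances and diameters refer to these
lengths. The subgraph induced by $X\subseteq V$ is $G[X]$.

It suffices to solve systems $L_Gx=b$ in which $G$ is connected and the entries of $b$ sum to
zero. We recall the reduction \cite{Gre96}. Given an SDD matrix $A$, create vertices
$i^+,i^-$ for each index $i$. For $i<j$, add edges $i^+j^+,i^-j^-$ if $A_{ij}<0$ and edges
$i^+j^-,i^-j^+$ if $A_{ij}>0$, each of weight $|A_{ij}|$. Add $i^+i^-$ with weight
$\frac12(A_{ii}-\sum_{j\ne i}|A_{ij}|)$ when this is positive. The Laplacian $L$ of this graph
maps $(x,-x)$ to $(Ax,-Ax)$. So the subspace of vectors $(x,-x)$ and its orthogonal complement
are invariant under $L$, and $L^+(b,-b)=(A^+b,-A^+b)$. Projecting an approximate solution
onto this subspace cannot increase its error in the $L$-norm, and
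$\norm{(x,-x)}_L^2=2\norm{x}_A^2$. Finally, connected components can be treated separately,
and subtracting the mean of the right-hand side on each does not change the solution.

\section{Prior work on SDD solvers and tree embeddings}\label{sec:prior}

The proof in \cite{KMP10} has three layers. It takes a low-stretch spanning tree from
\cite{ABN08}. It samples the other edges according to their stretch, and analyzes the sample
by the method of \cite{SS08} and the concentration theorem of \cite{RV07}. It then feeds a
chain of sampled graphs to the recursive Chebyshev iteration of Spielman and Teng.
Refinements of this plan reduced the factor $\log^2n$ to $\tilde O(\log n)$ \cite{KMP11}, to
$\tilde O(\sqrt{\log n})$ \cite{CKM14}, and to a power of $\log\log n$ \cite{JS21}.

Kelner et al.\ \cite{KOSZ13} kept the first layer and replaced the other two. They improve a
flow around one random cycle at a time, using a data structure built on tree separators.
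Their basic solver takes time $O(m\log^2n\log\log n\log(n/\epsilon))$. A further stage, which
runs the method on a sequence of rescaled trees, replaces $\log(n/\epsilon)$ by
$\log(1/\epsilon)$. Lee and Sidford \cite{LS13} saved a factor of about $\sqrt{\log n}$ by
accelerating the cycle updates. These two solvers are the closest to ours.

Low-stretch spanning trees go back to \cite{AKPW95}. The nearly optimal constructions
\cite{ABN08,AN12} must control the growth of radii through a delicate recursion. A recent
construction by perturbed shortest paths \cite{DHP26} is much easier to describe, but its
stretch $O(\log^5n)$ is too large for the bound considered here. Cohen, Miller, Pachocki,
Peng and Xu \cite{CMP14} observed that recursive solvers can manage with less: the tree may
contain several copies of a vertex, and it is enough to bound the $p$-th powers of the
stretches for some $p<1$. They build such trees from Bartal's random ball carving
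\cite{Bar96}. We take both relaxations from them, together with the geometric series that
sums the cost of an edge over the levels. Their trees are better than ours and faster to
compute, but the construction needs edge contractions to cope with arbitrary weights.

Our iteration also has a known form. It is a primal-dual coordinate method with random
extrapolation, of the kind studied by Alacaoglu, Fercoq and Cevher \cite{AFC20} and in
\cite{ACW22}, and it is closely related to the methods of \cite{ZX17,CERS18}. That acceleration
permits sampling by norms instead of squared norms was shown in \cite{AQRY16,NS17}. The sparse
basis of Section~\ref{sec:solver} is nested dissection \cite{Geo73} on a tree, and it plays the
part of the data structure in \cite{KOSZ13}. Everything we need from these sources is proved
below.

\section{Our contribution}\label{sec:contribution}

Why does the solver of \cite{KOSZ13} need so good a tree? Its number of steps is proportional
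to the sum of the stretches. In a recursive decomposition, an edge is cut at a scale $\tau$
times its length with probability about $(\log n)/\tau$, and it then has stretch about $\tau$.
All scales contribute equally to the expected stretch, and there is no room for waste. Suppose
that the edge costs only $\sqrt\tau$. Then the contributions form a geometric series with sum
$O(\sqrt{\log n})$. This leaves enough room to give each level of the recursion its own copy
of the edges it uses, so the tree no longer has to be a subgraph.

Two observations keep the resulting proof short. The first concerns the tree. We pick a
random root and carve balls that are small compared with their distance from it. Two vertices
then stay together only if they span the shortest side of the triangle they form with the
root, which holds for at most a third of all triples. So the recursion has depth $O(\log n)$
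whatever the weights, and no weight classes or contractions are needed. The second concerns
the iteration. Adding up its updates gives a computable bound on the error of the average
iterate, in exactly the norm we want. This supplies a stopping test, and it avoids the loss of
$\log n$ that comes from converting between norms. We have not found either observation in
the work cited above. They lead to the following form of the main theorem of \cite{KMP10}.

\begin{theorem}\label{thm:main}
Let $A$ be an $n\times n$ SDD matrix with $m$ non-zero entries, let $b\in\R^n$, and let
$0<\epsilon\le1/2$. In the model of Section~\ref{sec:prelim}, a randomized algorithm with
expected running time $O(m\log^2n\log(1/\epsilon))$ returns a vector $x$ that always satisfies
$$\norm{x-A^+b}_A\le\epsilon\norm{A^+b}_A .$$
The inequality is strict unless $A^+b=0$.
\end{theorem}

\subsection{Comparison with earlier proofs}

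Section~\ref{sec:unfold} takes the place of the low-stretch theorem that \cite{KMP10,KOSZ13}
cite. A reader who grants that theorem may skip everything in the section but its first
definition. What is left is one iteration with a sum-of-squares potential and one change of
variables, with no chain of graphs and no second stage on rescaled trees. Our proof bypasses
the incremental sparsifier of \cite{KMP10}, and we do not reprove the results about it.

\section{Halving the Error by Row Sampling}\label{sec:rows}

Call a matrix $Q$ \emph{expansive} if each vector in its range can be written as $Qy$ with
$\norm y\le\norm{Qy}$. Let $q_e^T$ denote row $e$ of $Q$. To solve $Q^TQy=c$, we split it into
the two equations $Q^Tf=c$ and $f=Qy$. Each step moves $y$ along the residual of the first,
and then partly corrects one random row of the second.

\begin{algo}[H]
\textsc{Halve}

\underline{Input:} Expansive matrix $Q\in\R^{m\times N}$, vector $c$ in the range of $Q^TQ$

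\underline{Output:} Vector $\bar z\in\R^N$
\smallskip
\begin{algorithmic}[1]
\STATE $\ell_e:=4+2\norm{q_e}$ for each $e$;\quad $S:=\sum_e\ell_e$;\quad $K:=\lceil 88S\rceil$
\REPEAT
\STATE $y_0:=0$;\quad $f_0:=0$
\FOR{$t=0,\dots,K-1$}
\STATE $z_t:=y_t+(c-Q^Tf_t)/S$
\STATE Pick a row $e=e_t$ with probability $\ell_e/S$
\STATE $\theta_t:=(q_e^Tz_t-f_t(e))/\ell_e$
\STATE $f_{t+1}:=f_t+\theta_t\one_e$;\quad $y_{t+1}:=z_t-\theta_tq_e/\ell_e$
\ENDFOR
\STATE $\bar z:=\frac1K\sum_{t<K}z_t$;\quad $\bar f:=\frac1K\sum_{t<K}f_t$
\STATE $\eta:=\norm{Q\bar z-\bar f}+\frac SK(\norm{y_K}+\norm{f_K})$
\UNTIL{$3\eta\le\norm{Q\bar z}$}
\RETURN $\bar z$
\end{algorithmic}
\end{algo}

\begin{theorem}\label{thm:halve}
Let $Q\in\R^{m\times N}$ be expansive, with at most $k\ge1$ non-zero entries per row, and let
$c=Q^TQy^*$. The output of \textsc{Halve} always satisfies
$\norm{Q(\bar z-y^*)}\le\frac12\norm{Qy^*}$. It can be computed in expected time
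$O(N+S(k+\log m))$, where $S=\sum_e(4+2\norm{q_e})$.
\end{theorem}

Put $f^*=Qy^*$ and $\sigma=\norm{f^*}$. The statement depends on $y^*$ only through $f^*$, so we
may assume $\norm{y^*}\le\sigma$. The next two lemmas concern one pass of the outer loop. The
first shows that $\eta$ bounds the error, and the second that $\eta$ is usually small.

\begin{lemma}\label{lem:certificate}
$\norm{Q(\bar z-y^*)}\le\eta$.
\end{lemma}

\begin{proof}
Let $D$ be the diagonal matrix of the $\ell_e$. Summing
$y_{t+1}-y_t=(c-Q^Tf_t)/S-Q^TD^{-1}(f_{t+1}-f_t)$ over $t$ gives
$$c=Q^T\bar f+\tfrac SK\,(y_K+Q^TD^{-1}f_K).$$
Choose $v$ with $Qv=Q(y^*-\bar z)$ and $\norm v\le\norm{Qv}$. Since every $\ell_e\ge1$,
\[
\norm{Qv}^2=v^T(c-Q^TQ\bar z)
=(Qv)^T\bigl(\bar f-Q\bar z+\tfrac SKD^{-1}f_K\bigr)+\tfrac SK\,v^Ty_K
\le\eta\norm{Qv}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:potential}
$\E\,\eta\le\sigma/8$.
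\end{lemma}

\begin{proof}
Let $\Phi_t=\norm{y_t-y^*}^2+\norm{f_t-f^*}^2$, so that $\Phi_0\le2\sigma^2$. Condition on the
steps before $t$, and write
$$g=f_t-f^*,\qquad \delta=Qz_t-f_t .$$
Then $z_t-y_t=-Q^Tg/S$ and $Q(z_t-y^*)=g+\delta$. Moving from $y_t$ to $z_t$ changes the
potential by
\begin{equation}\label{eq:drift}
2(z_t-y^*)^T(z_t-y_t)-\norm{z_t-y_t}^2\;\le\;-\tfrac2S\bigl(\norm g^2+\delta^Tg\bigr).
\end{equation}
If row $e$ is picked, then $\delta_e=\ell_e\theta_t$, and line 8 changes the potential by
\begin{equation}\label{eq:jump}
2\theta_tg_e+\theta_t^2-\frac{2\theta_t}{\ell_e}(g_e+\ell_e\theta_t)
+\frac{\norm{q_e}^2}{\ell_e^2}\theta_t^2
\;\le\;2\theta_tg_e+\frac{g_e^2}{\ell_e}-\frac{\theta_t^2}2 .
\end{equation}
Here we used $-2\theta_tg_e\le g_e^2+\theta_t^2$, $\ell_e\ge4$ and $\norm{q_e}\le\ell_e/2$. The
first two terms on the right of \eqref{eq:jump} have mean $(2\delta^Tg+\norm g^2)/S$, whose sum
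with \eqref{eq:drift} is at most zero. Hence
$\E\Phi_{t+1}\le\E\Phi_t-\frac12\E\theta_t^2$, and
\begin{equation}\label{eq:total}
\E\Phi_K+\tfrac12\sum_{t<K}\E\theta_t^2\le2\sigma^2 .
\end{equation}
In particular $\E\norm{y_K}$ and $\E\norm{f_K}$ are at most $(1+\sqrt2)\sigma\le3\sigma$.

The increment $f_{t+1}-f_t=\theta_t\one_{e_t}$ has conditional mean $(Qz_t-f_t)/S$. Therefore
$$M=f_K-\tfrac KS(Q\bar z-\bar f)$$
is the sum of the centered increments. These are uncorrelated, so \eqref{eq:total} gives
$\E\norm M^2\le\sum_t\E\theta_t^2\le4\sigma^2$. It follows that
\[
\E\,\eta\le\tfrac SK\,\E\bigl(\norm M+2\norm{f_K}+\norm{y_K}\bigr)
\le\tfrac{11S}K\,\sigma\le\sigma/8. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halve}]
By Lemma~\ref{lem:certificate}, $\norm{Q\bar z}$ lies between $\sigma-\eta$ and $\sigma+\eta$. If
the test in line 12 succeeds, then $\eta\le\sigma/2$, and the same lemma gives the error bound.
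The test does succeed whenever $\eta\le\sigma/4$, which has probability at least $1/2$ by
Lemma~\ref{lem:potential}. So the expected number of passes is at most $2$.

To run a pass quickly, note that by induction on $t$,
\begin{equation}\label{eq:closed}
z_t=\frac{t+1}S\,c-\sum_{j<t}\theta_j\Bigl(\frac1{\ell_{e_j}}+\frac{t-j}S\Bigr)q_{e_j}.
\end{equation}
We can thus store $z_t$ as $\alpha+t\beta$, where each step changes the vectors $\alpha$ and
$\beta$ by multiples of one row. A step then takes $O(k)$ time, plus $O(\log m)$ to pick the row
by binary search. After the last step, we obtain $\bar z$ and $\bar f$ from the list of pairs
$(e_j,\theta_j)$: the coefficient of each pair is the sum of an arithmetic progression. As
$m\le S$ and $K=O(S)$, a pass takes time $O(N+S(k+\log m))$.
\end{proof}

\section{Unfolding a Graph}\label{sec:unfold}

In this section and the next, $G$ is connected and $n\ge2$.

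\begin{definition}[$\lambda$-unfolding]
A $\lambda$-unfolding of $G$ is a weighted tree $T$ whose nodes are copies of vertices of $G$
and whose edges are copies of edges of $G$, such that:
\begin{enumerate}
\item A copy of the edge $uv$ joins a copy of $u$ to a copy of $v$ and has weight $w_{uv}$.
\item Each vertex and each edge of $G$ has at most $\lambda$ copies.
\item Each vertex $v$ has one designated copy $\hat v$.
\end{enumerate}
The stretch of an edge $e=uv$ of $G$ is $\str_T(e)=\dist_T(\hat u,\hat v)/r_e$.
\end{definition}

A spanning tree is a $1$-unfolding. We allow $\lambda=\lceil\ln(8n^2)\rceil$, and keep this value
fixed throughout the following recursion.

\begin{algo}[H]
\textsc{Unfold}

\underline{Input:} Non-empty set $X\subseteq V$ with $G[X]$ connected

\underline{Output:} Rooted tree $T$
\smallskip
\begin{algorithmic}[1]
\STATE Pick $s\in X$ uniformly at random, and let $d(v):=\dist_{G[X]}(s,v)$ for $v\in X$
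\STATE $T:=$ a new copy of a shortest-path tree of $G[X]$ from $s$; designate its root as $\hat s$
\STATE $U:=X\setminus\{s\}$
\WHILE{$U\ne\emptyset$}
\STATE Let $a$ be the first vertex of $U$, and draw an exponential variable $\xi$ of mean $1$
\STATE $Y:=\{v\in U:\dist_{G[U]}(a,v)\le\min(\xi/\lambda,1)\cdot d(a)/9\}$;\quad $U:=U\setminus Y$
\ENDWHILE
\FOR{each ball $Y$ found above}
\STATE Attach $\textsc{Unfold}(Y)$ to $T$, by identifying its root with the copy of the same
vertex made in line 2
\ENDFOR
\RETURN $T$
\end{algorithmic}
\end{algo}

\begin{theorem}\label{thm:unfold}
Let $G$ be connected, with arbitrary positive weights, and let
$\lambda=\lceil\ln(8n^2)\rceil$. In expected time $O(m\log^2n)$ we can find a
$\lambda$-unfolding $T$ of $G$ with
$$\sum_{e\in E}\sqrt{\str_T(e)}=O\bigl(m\sqrt{\log n}\bigr).$$
\end{theorem}

We first examine a single call, on a set $X$.

\begin{lemma}\label{lem:geometry}
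The balls and the tree produced by the call satisfy:
\begin{enumerate}
\item[(i)] $G[Y]$ is connected and $\diam G[Y]\le d(v)/4$, for each ball $Y$ and each $v\in Y$.
\item[(ii)] $\dist_T(\hat s,\hat v)\le2d(v)$ for each $v\in X$.
\item[(iii)] $\E\sum_Y|Y|^2\le|X|^2/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A ball contains a shortest path in $G[U]$ from its center $a$ to each of its members. So
$\diam G[Y]\le2d(a)/9$, while $d(v)\ge8d(a)/9$.

(ii) This is clear for $v=s$. Otherwise let $Y$ be the ball containing $v$, and $s'$ the root
picked in $Y$. By induction and (i),
$$\dist_T(\hat s,\hat v)\le d(s')+2\diam G[Y]\le d(v)+3\diam G[Y]\le2d(v).$$

(iii) Call $(s,u,v)\in X^3$ \emph{thin} if $\dist(u,v)<\min\{\dist(s,u),\dist(s,v)\}$ in $G[X]$.
At most one of the three sides of a triple is strictly shorter than both others, so by symmetry
at most $|X|^3/3$ triples are thin. If $s$ is the root and $u,v$ lie in one ball, then $(s,u,v)$
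is thin by (i). The number of such pairs $(u,v)$ is $\sum_Y|Y|^2$, and averaging over $s$ gives
the claim.
\end{proof}

The call \emph{cuts} an edge of $G[X]$ if no ball contains both endpoints. A draw
\emph{overflows} if $\xi>\lambda$.

\begin{lemma}\label{lem:cut}
Fix the root $s$ and an edge $e=uv$ of $G[X]$, and let $\tau=\min\{d(u),d(v)\}/r_e$. If
$\tau>0$, the probability that the call cuts $e$ and none of its draws overflows is at most
$10\lambda/\tau$.
\end{lemma}

\begin{proof}
Since $\tau>0$, both endpoints start in $U$. Exactly one ball is the first to contain an
endpoint, and $e$ is cut only if that ball misses the other.

Condition on the history before an iteration that begins with $u,v\in U$. Let $P$ be the
probability that the new ball contains an endpoint. Let $P'$ be the probability that it contains
exactly one and $\xi\le\lambda$. Let $\mu$ be the distance in $G[U]$ from $a$ to the nearer
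endpoint, so that the other is within distance $\mu+r_e$. If $\mu>d(a)/9$, then $P=P'=0$.
Otherwise $\tau r_e\le d(a)+\mu\le10d(a)/9$. With $\kappa=9\lambda/d(a)$ we then have
$P=\exp(-\kappa\mu)$ and
$$P'\le\exp(-\kappa\mu)-\exp(-\kappa(\mu+r_e))\le\kappa r_eP\le(10\lambda/\tau)P .$$
Sum over these iterations and take expectations. The sum of the terms $P$ has expectation $1$,
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unfold}]
Consider a run of $\textsc{Unfold}(V)$, with the first call at depth $0$. Each vertex is the root
of exactly one call, so there are $n$ calls and $n-1$ draws. Some draw overflows with probability
at most $n\exp(-\lambda)\le1/8$.

By Lemma~\ref{lem:geometry}(iii), the sum of $|X|^2$ over the calls at depth $j$ has mean at most
$n^23^{-j}$. So depth $\lambda$ is reached with probability at most $n^23^{-\lambda}\le1/8$. The
sets at any one depth are disjoint. Hence, if depth $\lambda$ is not reached, the output is a
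$\lambda$-unfolding.

Now fix an edge $e=uv$. Let $\tau_0,\tau_1,\dots$ be its values of $\tau$ in the successive calls
that contain both endpoints. The last of these calls cuts $e$; write $\tau(e)$ for the value
there. Lemma~\ref{lem:geometry}(ii), applied to that call, gives
\begin{equation}\label{eq:stretch}
\str_T(e)\le(2d(u)+2d(v))/r_e\le4\tau(e)+2 .
\end{equation}
Let $I$ be the indicator that no draw of the run overflows. Applying Lemma~\ref{lem:cut} at each
depth,
$$\E\Bigl[I\sqrt{\tau(e)}\Bigr]
\le\E\sum_{j:\,\tau_j>0}\min\Bigl\{\sqrt{\tau_j},\frac{10\lambda}{\sqrt{\tau_j}}\Bigr\}
\le4\sqrt{10\lambda}\le13\sqrt\lambda .$$
For the middle inequality, Lemma~\ref{lem:geometry}(i) gives $\tau_{j+1}\le\tau_j/4$. So the terms
with $\tau_j\le10\lambda$ add up to at most $\sqrt{10\lambda}\,(1+\frac12+\frac14+\cdots)$, and so do
the remaining terms. By Markov's inequality, $I\sum_e\sqrt{\tau(e)}$ exceeds $52m\sqrt\lambda$ with
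probability at most $1/4$.

With probability at least $1/2$, then, the run does not reach depth $\lambda$ and has
$\sum_e\sqrt{\tau(e)}\le52m\sqrt\lambda$. We check both conditions as the run proceeds, and start
again if one fails. The bound on the stretches follows from \eqref{eq:stretch}.

It remains to bound the time of a run. We use Dijkstra's algorithm for line 1 and for each ball,
stopping it at the chosen radius. Growing a ball scans only edges incident to the vertices it
removes. So each depth takes $O(m\log n)$ time, and a run takes $O(m\log^2n)$.
\end{proof}

\section{Solving using Unfoldings}\label{sec:solver}

We now turn the tree into a change of variables under which the incidence matrix of $G$ becomes
expansive and stays sparse.

\begin{lemma}\label{lem:basis}
Let $T$ be a weighted tree with $N\ge2$ nodes and root $o$. In time $O(N\log N)$ we can compute an
$N\times(N-1)$ matrix $H$, with $O(\log N)$ non-zero entries per row, such that $H^TL_TH$ is the
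identity and the columns of $H$ span the vectors that vanish at $o$.
\end{lemma}

\begin{proof}
Define \emph{pieces} recursively. The components of $T-o$ are pieces. In each piece $U$ choose a
centroid $p$, that is, a node whose removal leaves components of size at most $|U|/2$. These
components are pieces too. Every node other than $o$ is the centroid of exactly one piece, and lies
in at most $1+\log_2N$ pieces.

For a piece $U$ with centroid $p$, let $h_U$ be the vector supported on $U$ for which $L_Th_U$
agrees with $\one_p$ on $U$. The principal submatrix of $L_T$ on $U$ is positive definite, so $h_U$
exists and $\norm{h_U}_{L_T}>0$. Eliminating leaves first creates no fill, so the centroids and
vectors at one level of the recursion take $O(N)$ time in total.

Take distinct pieces $U,U'$ with $|U'|\le|U|$. Either $U'\subseteq U\setminus\{p\}$, or the two are
disjoint and no edge joins them. In both cases $L_Th_U$ vanishes on $U'$, so $h_{U'}^TL_Th_U=0$. Let
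the columns of $H$ be the vectors $h_U/\norm{h_U}_{L_T}$. They are $N-1$ independent vectors that
vanish at $o$, so they span all such vectors.
\end{proof}

Given a $\lambda$-unfolding $T$ of $G$, root it at any node $o$ and compute $H$. Let $Z$ be the matrix
whose row $v$, for $v\in V$, is $\sqrt\lambda$ times row $\hat v$ of $H$. Put $Q=BZ$.

\begin{lemma}\label{lem:change}
The matrix $Q$ is expansive and has the same range as $B$. Each row $q_e^T$ has
$O(\log(\lambda n))$ non-zero entries, and $\norm{q_e}^2\le\lambda\str_T(e)$.
\end{lemma}

\begin{proof}
Consider a vector $Bx$. Give each node of $T$ the value of $x$ at the vertex it copies, and call the
result $\tilde x$. Adding a constant to $x$ does not change $Bx$, so we may assume $\tilde x(o)=0$.
Then $\tilde x=\sqrt\lambda Hy$ for some $y$. Reading this at the designated copies gives $x=Zy$, so
$Bx=Qy$. Since each edge has at most $\lambda$ copies,
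$$\lambda\norm y^2=\norm{\tilde x}_{L_T}^2\le\lambda\norm{Bx}^2=\lambda\norm{Qy}^2 .$$
This proves the first sentence.

For $e=uv$, the row $q_e^T$ is a combination of two rows of $H$, and $T$ has at most $\lambda n$
nodes. This gives the sparsity. Finally, let $y$ be arbitrary and $h=Hy$. By the Cauchy--Schwarz
inequality along the path from $\hat u$ to $\hat v$,
\[
(q_e^Ty)^2=\lambda w_e\bigl(h(\hat u)-h(\hat v)\bigr)^2
\le\lambda w_e\dist_T(\hat u,\hat v)\norm h_{L_T}^2=\lambda\str_T(e)\norm y^2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:prelim} we may take $A=L=L_G$, with $G$ connected and $b=Lx^*$ for $x^*=L^+b$.
Find $T$ by Theorem~\ref{thm:unfold}, and form $Z$ and $Q$. This takes expected time $O(m\log^2n)$.
The matrices $Z$ and $Q$ have $O(n\log n)$ columns and $O(\log n)$ non-zero entries per row, and by
Lemma~\ref{lem:change},
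$$S=\sum_e(4+2\norm{q_e})\le4m+2\sqrt\lambda\sum_e\sqrt{\str_T(e)}=O(m\log n).$$

Starting from $x=0$, repeat the update
$$x:=x+Z\bar z,\qquad\text{where }\bar z=\textsc{Halve}\bigl(Q,Z^T(b-Lx)\bigr).$$
By Lemma~\ref{lem:change} there is a vector $y^*$ with $Qy^*=B(x^*-x)$, and then
$Z^T(b-Lx)=Q^TQy^*$. The error in the $L$-norm is $\norm{Qy^*}$ before the update and
$\norm{Q(\bar z-y^*)}$ after it. By Theorem~\ref{thm:halve}, each update at least halves the error and
takes expected time $O(m\log^2n)$. After $R=\lfloor\log_2(1/\epsilon)\rfloor+1$ updates the error is at
most $2^{-R}\norm{x^*}_L$, and $2^{-R}<\epsilon$.
\end{proof}

\section{Comments / Extensions}\label{sec:comments}

Of the factor $\log^2n$, one logarithm is the cost of reading a row of $Q$. Half of the other comes
from ball carving, and half from the number of copies of an edge.

Sections~\ref{sec:rows} and~\ref{sec:solver} work with any unfolding, so a better tree gives a faster
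solver. Abraham and Neiman \cite{AN12} find a spanning tree of total stretch $O(m\log n\log\log n)$ in
time $O(m\log n\log\log n)$. For this tree $\lambda=1$, and the Cauchy--Schwarz inequality gives
$S=O(m\sqrt{\log n\log\log n})$. The expected running time becomes
$O(m\log^{3/2}n\sqrt{\log\log n}\,\log(1/\epsilon))$, which is essentially the bound of \cite{LS13}.

We have made no attempt to optimize constants, and we have not analyzed the algorithm in finite
precision.

\section{Appendix: The Complete Solver}

This appendix spells out the implementation for reference.

\medskip\noindent\textbf{One pass of} \textsc{Halve}.
Start with $\alpha=\beta=c/S$ and $f=0$. In step $t$, pick $e=e_t$ and set
$\theta_t=(q_e^T\alpha+t\,q_e^T\beta-f(e))/\ell_e$. Then update
$$f(e):=f(e)+\theta_t,\qquad
\alpha:=\alpha-\theta_t\Bigl(\frac1{\ell_e}-\frac tS\Bigr)q_e,\qquad
\beta:=\beta-\frac{\theta_t}S\,q_e .$$
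At the end $f_K=f$ and $y_K=\alpha+(K-1)\beta$. The averages, the second obtained by summing
\eqref{eq:closed}, are
$$\bar f=\sum_{j<K}\frac{K-1-j}K\,\theta_j\one_{e_j},\qquad
\bar z=\frac{K+1}{2S}\,c-\sum_{j<K}\frac{K-1-j}K\,\theta_j
\Bigl(\frac1{\ell_{e_j}}+\frac{K-j}{2S}\Bigr)q_{e_j}.$$

\medskip\noindent\textbf{The solver.}
After the reduction of Section~\ref{sec:prelim}, the following routine is applied to each connected
component.

\begin{algo}[H]
\textsc{Solve}

\underline{Input:} Connected graph $G$, vector $b$ whose entries sum to zero, $0<\epsilon\le1/2$

\underline{Output:} Vector $x$ with $\norm{x-L_G^+b}_{L_G}\le\epsilon\norm{L_G^+b}_{L_G}$
\smallskip
\begin{algorithmic}[1]
\STATE $\lambda:=\lceil\ln(8n^2)\rceil$
\REPEAT
\STATE $T:=\textsc{Unfold}(V)$, abandoning the run if it reaches depth $\lambda$
\UNTIL{the run finishes with $\sum_e\sqrt{\tau(e)}\le52m\sqrt\lambda$}
\STATE Compute $H$ from $T$ as in Lemma~\ref{lem:basis}, and form $Z$ and $Q=BZ$
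\STATE $x:=0$
\FOR{$\lfloor\log_2(1/\epsilon)\rfloor+1$ rounds}
\STATE $x:=x+Z\cdot\textsc{Halve}(Q,Z^T(b-L_Gx))$
\ENDFOR
\RETURN $x$
\end{algorithmic}
\end{algo}

\end{document}
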